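\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HCM}{\mathrm{HCM}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{A Kummer-zero threshold for hyperbolic monotonicity of noncentral chi-square densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salazar showed that the noncentral chi-square density \(\chi_{\mu,\lambda}\) is hyperbolically completely monotone (HCM) only when \(\lambda=0\). The HCM class is the intersection of the classes \(\HM_k\) of hyperbolically monotone densities of order \(k\). We find the exact range at every real order: for \(\mu,k>0\) and \(\lambda\ge0\),
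\begin{equation*}
\chi_{\mu,\lambda}\in\HM_k
\quad\Longleftrightarrow\quad
\lambda\le2\tau_k(\mu/2),
\end{equation*}
where \(\tau_k(a)\) is the smallest positive zero of \({}_1F_1(-k;a;\cdot)\). Salazar's theorem is the limit \(k\to\infty\). The noncentral \(F\) law has the same range, and neither law is a generalized gamma convolution when \(\lambda>0\). We also find the HCM range of every nonzero power \(X^q\) of a noncentral chi-square variable; for \(|q|\ge2\) it is \(\lambda\le\mu\). Both classifications extend to gamma densities multiplied by a product \(\prod_n(1+c_nx)\) with nonnegative summable \(c_n\).
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let \(f\) be a probability density on \((0,\infty)\). For fixed \(u>0\), the product \(f(uv)f(u/v)\) is unchanged by \(v\mapsto1/v\), so we may write
\begin{equation}
\label{eq:H}
H_u(w)=f(uv)f(u/v),
\qquad w=v+v^{-1}.
\end{equation}
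A smooth density is hyperbolically monotone of integer order \(k\), written \(f\in\HM_k\), if
\begin{equation}
\label{eq:signs}
(-1)^nH_u^{(n)}(w)\ge0
\qquad(0\le n\le k,\ u>0,\ w>2).
\end{equation}
It is hyperbolically completely monotone (HCM) if this holds for all \(k\). These classes are due to \citet{Bondesson1992,Bondesson1997}. Fractional integration extends them to all real \(k>0\); see Section~\ref{sec:small-u}. An HCM density defines a generalized gamma convolution (GGC), hence an infinitely divisible law \citep[Theorem~5.1.2]{Bondesson1992}. At finite order, the product of an \(\HM_k\) variable and an independent gamma variable of shape \(k\) is a GGC \citep{BehmeBondesson2017,Sjodin2018}.

We locate in this scale the noncentral chi-square density
\begin{equation}
\chi_{\mu,\lambda}(x)
=e^{-\lambda/2}\sum_{m=0}^\infty\frac{(\lambda/2)^m}{m!}\,\gamma_{\mu/2+m,1/2}(x),
\qquad \mu>0,\ \lambda\ge0,
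\end{equation}
where \(\gamma_{a,b}(x)=b^ax^{a-1}e^{-bx}/\Gamma(a)\) is the gamma density.

The law is infinitely divisible \citep{IsmailKelker1979}. \citet[Section~4.2 and Theorem~25]{Baricz2026} proved, for \(\mu>1\), that it is \(\HM_1\) when \(\lambda\le\mu\) and \(\HM_2\) when \(\lambda\le\mu/2\), and they asked for its HCM range. \citet{Salazar2026} showed that this range is \(\lambda=0\). He let \(u\downarrow0\) in the \(n\)-th inequality of \eqref{eq:signs}, obtained the necessary condition \(L_n^{(\mu/2-1)}(\lambda/2)\ge0\) on a Laguerre polynomial, and proved that one of these conditions fails when \(\lambda>0\). That argument gives no sufficient condition at any finite order, and it leaves the GGC range undecided. The finite-order representation theorem of \citet{BondessonSimon2018} concerns a subclass of \(\HM_k\), \(k\ge2\), which contains no \(\chi_{\mu,\lambda}\) with \(\lambda>0\); see Remark~\ref{rem:regular}.

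Our first result is the exact \(\HM_k\) range for every real \(k>0\). Its boundary is the first zero of a Kummer function, and the largest order of \(\chi_{\mu,\lambda}\) grows like a constant times \(1/\lambda\) as \(\lambda\downarrow0\). Multiplication by an independent variable with enough negative moments cannot raise this order. Our second result is the exact HCM range of every power of the variable. In particular, its square is HCM on the whole interval \(0\le\lambda\le\mu\). Each result contains Salazar's theorem, the first as the order tends to infinity and the second at the power one.

The proofs use all the zeros of the Bessel factor. After factoring over them, the normalized derivative of order \(k\) of \(H_u\) becomes a multi-affine function of a sequence with one entry for each zero. Every entry is largest in the limit \(u\downarrow0\). We show that the required signs persist when entries are lowered. The small-\(u\) conditions are therefore sufficient as well as necessary.

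\section{Main results}

As in \citet{Salazar2026}, we work with the densities
\begin{equation}
p_{a,b,\theta}(x)
=\frac{b^ae^{-\theta}}{\Gamma(a)}x^{a-1}e^{-bx}\,{}_0F_1(;a;b\theta x),
\qquad a,b>0,\ \theta\ge0,
\end{equation}
so that \(\chi_{\mu,\lambda}=p_{\mu/2,1/2,\lambda/2}\). We write \(X\in\HM_k\) or \(X\in\HCM\) when the density of \(X\) lies in the class, and we use the continuous version of a density whenever there is one. All our classes are scale invariant, so we take \(b=1\) in the proofs.

We embed these densities in a larger family. Let \(\cC\) be the set of summable nonnegative sequences \(c=(c_n)_{n\ge1}\), ordered coordinatewise. For \(c\in\cC\), put
\begin{equation}
\Phi_c(x)=\prod_{n\ge1}(1+c_nx)=\sum_{m\ge0}e_m(c)x^m,
\qquad
g_c(x)=e^{-x}\Phi_c(x).
\end{equation}
The entire function \(\Phi_c\) has exponential type zero. By Cauchy's estimates, \(m!\,e_m(c)\le C_\varepsilon\varepsilon^m\) for every \(\varepsilon>0\), and therefore
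\begin{equation}
\label{eq:type-zero}
0\le\Phi_c^{(m)}(s)\le C_\varepsilon\varepsilon^me^{\varepsilon s}
\qquad(m\ge0,\ s\ge0).
\end{equation}
For \(a>0\), let \(f_{a,c}\) be the probability density proportional to \(x^{a-1}g_c(x)\). With \((x)_m=x(x+1)\cdots(x+m-1)\), define
\begin{equation}
\label{eq:Q}
Q_k(c)=\sum_{m\ge0}(-k)_m\,e_m(c),
\qquad k\in\mathbb R.
\end{equation}
By \eqref{eq:type-zero}, this series converges absolutely, locally uniformly in \(k\).

\begin{proposition}[Product form]
\label{prop:product}
Let \(a>0\) and \(\theta\ge0\). Let \(j_1<j_2<\cdots\) be the positive zeros of \(J_{a-1}\), and put \(\omega_n=4/j_n^2\). Then
\begin{equation}
\sum_{n\ge1}\omega_n=\frac1a,
\qquad
p_{a,1,\theta}=f_{a,\theta\omega},
\qquad
Q_k(\theta\omega)={}_1F_1(-k;a;\theta).
\end{equation}
\end{proposition}

\begin{proof}
Since \(a-1>-1\), the zeros of \(J_{a-1}\) are real, and its product expansion reads \({}_0F_1(;a;z)=\prod_n(1+\omega_nz)\) \citep[Sections~15.25 and 15.41]{Watson1944}. Hence \(e_m(\theta\omega)=\theta^m/(m!(a)_m)\), and the three identities follow.
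\end{proof}

Our main theorem gives the range at each order.

\begin{theorem}[Kummer-zero threshold]
\label{thm:main}
Let \(a,b,k>0\) and \(\theta\ge0\). The function \({}_1F_1(-k;a;\cdot)\) has a smallest positive zero \(\tau_k(a)\), and
\begin{equation}
\label{eq:main}
p_{a,b,\theta}\in\HM_k
\quad\Longleftrightarrow\quad
\theta\le\tau_k(a).
\end{equation}
The threshold satisfies
\begin{equation}
\label{eq:tau-bounds}
\frac{j_1^2}{4k+2a}<\tau_k(a)\le\frac{j_1^2}{4k}.
\end{equation}
Moreover, let \(X\) have density \(p_{a,b,\theta}\), and let \(Y>0\) be independent of \(X\) with \(\E Y^{-a-k}<\infty\). Then \(XY\in\HM_k\) implies \(\theta\le\tau_k(a)\), and the converse holds if \(Y\in\HM_k\).
\end{theorem}

For integer \(k\), the number \(\tau_k(a)\) is the smallest zero of \(L_k^{(a-1)}\). To treat powers, put \(\sigma_1(a)=0\) and
\begin{equation}
\label{eq:sigma}
\frac1{\sigma_q(a)}
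=\sup_{r>0}\sum_{n\ge1}\frac{4j_n^2}{j_n^4+2rj_n^2\cos(\pi/q)+r^2},
\qquad q>1.
\end{equation}

\begin{theorem}[HCM range of powers]
\label{thm:powers}
Let \(X\) have density \(p_{a,b,\theta}\), with \(a,b>0\) and \(\theta\ge0\). For real \(q\ne0\),
\begin{equation}
X^q\in\HCM
\quad\Longleftrightarrow\quad
|q|\ge1\ \text{ and }\ \theta\le\sigma_{|q|}(a).
\end{equation}
If \(q\ge2\), then \(\sigma_q(a)=a\). If \(1<q<2\), then \(\sigma_q(a)<a\) and
\begin{equation}
\label{eq:sigma-bounds}
a\sin^2\frac\pi q\le\sigma_q(a)\le\frac{j_1^2}4\sin^2\frac\pi q.
\end{equation}
\end{theorem}

Both classifications hold in the larger family.

\begin{theorem}[Deformations with negative zeros]
\label{thm:general}
Let \(X\) have density \(f_{a,c}\), with \(a>0\) and \(0\ne c\in\cC\).
\begin{enumerate}
\item[(i)] The function \(k\mapsto Q_k(c)\) has a smallest positive zero \(\kappa(c)\). For \(k>0\), we have \(X\in\HM_k\) if and only if \(k\le\kappa(c)\).
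\item[(ii)] For real \(q\ne0\), we have \(X^q\in\HCM\) if and only if \(|q|>1\) and
\begin{equation}
\label{eq:R}
R_c(\rho):=\sum_{n\ge1}\frac{c_n}{1+2c_n\rho\cos(\pi/q)+c_n^2\rho^2}\le1
\qquad(\rho>0).
\end{equation}
\end{enumerate}
\end{theorem}

Sections~\ref{sec:small-u} and~\ref{sec:threshold} prepare the proofs, which are completed in Section~\ref{sec:proofs}. We first draw three consequences.

\begin{corollary}[Noncentral chi-square and \(F\) ranges]
\label{cor:chi}
Let \(\mu>0\) and \(\lambda\ge0\). Let \(Z\) be noncentral chi-square with parameters \((\mu,\lambda)\), or noncentral \(F\) with these numerator parameters and any positive denominator degrees of freedom. For \(k>0\),
\begin{equation}
Z\in\HM_k
\quad\Longleftrightarrow\quad
\lambda\le2\tau_k(\mu/2).
\end{equation}
The \(\HM_1\) range is \(\lambda\le\mu\), and the \(\HM_2\) range is \(\lambda\le\mu+2-\sqrt{2\mu+4}\). If \(\lambda>0\), there is a largest order \(\kappa\) with \(Z\in\HM_\kappa\), and
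\begin{equation}
\frac{j_1^2}{2\lambda}-\frac\mu4<\kappa\le\frac{j_1^2}{2\lambda},
\end{equation}
where \(j_1\) is the first positive zero of \(J_{\mu/2-1}\).
\end{corollary}

\begin{proof}
Take \(a=\mu/2\) and \(\theta=\lambda/2\) in Theorem~\ref{thm:main}. In the \(F\) case, \(Y\) is inverse gamma, so it is HCM and has all negative moments. Solving a linear and a quadratic equation gives \(\tau_1(a)=a\) and \(\tau_2(a)=a+1-\sqrt{a+1}\).

By Theorem~\ref{thm:general}, the largest order is \(\kappa=\kappa(\theta\omega)\). Then \(\theta\le\tau_\kappa(a)\) and \({}_1F_1(-\kappa;a;\theta)=0\), so \(\theta=\tau_\kappa(a)\). Now apply \eqref{eq:tau-bounds}.
\end{proof}

\begin{corollary}[GGC ranges]
\label{cor:ggc}
Let \(X\) have density \(p_{a,b,\theta}\), with \(a,b,\theta>0\).
\begin{enumerate}
\item[(i)] If \(Y>0\) is independent of \(X\) and has all negative moments finite, then \(XY\) is not a GGC. In particular, no noncentral chi-square or noncentral \(F\) law with \(\lambda>0\) is a GGC.
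\item[(ii)] For \(q\ge2\), the variable \(X^q\) is a GGC if and only if \(\theta\le a\).
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose a GGC has density proportional to \(x^{\beta-1}G(x)\), where \(\beta>0\) and \(G\) is bounded and continuous on \([0,\infty)\) with \(G(0)>0\). Its Laplace transform \(L\), left extremity \(x_0\) and Thorin measure \(T\) satisfy
\begin{equation}
x_0s+\int\frac{s}{s+t}\,T(\mathrm dt)=-\frac{sL'(s)}{L(s)}\longrightarrow\beta
\qquad(s\to\infty).
\end{equation}
Thus \(x_0=0\) and \(T\) has mass \(\beta\). The density of such a GGC is \(x^{\beta-1}\) times a completely monotone function \citep[p.~49]{Bondesson1992}. Hence \(G\) is completely monotone.

Put \(c=\theta\omega\). In (i), we have \(\beta=a\) and \(G(x)=\E[Y^{-a}g_c(x/Y)]\). Every derivative of \(g_c\) is bounded on \([0,\infty)\) by \eqref{eq:type-zero}, so Leibniz's rule gives
\begin{equation}
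(-1)^nG^{(n)}(0+)=Q_n(c)\,\E Y^{-a-n}.
\end{equation}
One of these numbers is negative, by \citet[Remark~1]{Salazar2026} or by the last assertion of Lemma~\ref{lem:lowering}. This proves (i).

In (ii), we have \(\beta=a/q\) and \(G(x)=g_c(x^{1/q})\). If \(G\) is nonincreasing, then \(g_c'(0)=\theta/a-1\le0\). Conversely, \(\theta\le a\) makes \(X^q\) HCM by Theorem~\ref{thm:powers}, hence a GGC.
\end{proof}

For constant \(Y\), part (i) can also be read from the known L\'evy density \((a/x+b\theta)e^{-bx}\), recorded for instance by \citet{Jurek2021}. The next corollary goes beyond Poisson mixing.

\begin{corollary}[Poisson--Bernoulli shape-mixtures]
\label{cor:mixtures}
Let \(N\) be the sum of a Poisson variable of mean \(\theta\ge0\) and Bernoulli variables of means \(p_i<1\), all independent, with \(0<\E N<\infty\). For \(a,b,k>0\), the density \(\E\gamma_{a+N,b}\) is \(\HM_k\) if and only if \(k\) is at most the smallest positive root \(\kappa\) of
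\begin{equation}
\E\,\frac{(-\kappa)_N}{(a)_N}=0.
\end{equation}
\end{corollary}

\begin{proof}
Put \(\pi_m=\mathbb P(N=m)/\mathbb P(N=0)\). The density is proportional to \(x^{a-1}e^{-x}\Phi(x)\), where \(\Phi(x)=\sum_m\pi_mx^m/(a)_m\). The entire function
\begin{equation}
\sum_{m\ge0}\pi_mz^m=e^{\theta z}\prod_i\Bigl(1+\frac{p_iz}{1-p_i}\Bigr)
\end{equation}
is a locally uniform limit of polynomials with only negative zeros.

We use two theorems from \citet{PolyaSchur1914}. First, since \({}_0F_1(;a;\cdot)\) is also such a limit, multiplying the \(m\)-th coefficient by \(1/(a)_m\) preserves this class of polynomials. Hence \(\Phi\) is such a limit too. Second, every such limit with value \(1\) at the origin has the form \(e^{\delta x}\Phi_c(x)\), with \(\delta\ge0\) and \(c\in\cC\).

As \(\pi_m^{1/m}\to0\), the function \(\Phi\) has exponential type zero, so \(\delta=0\). It is not constant, so \(c\ne0\). Thus \(e_m(c)=\pi_m/(a)_m\), and Theorem~\ref{thm:general}(i) applies.
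\end{proof}

\section{Hyperbolic monotonicity of real order and the small-\texorpdfstring{\(u\)}{u} limit}
\label{sec:small-u}

For \(k>0\) and a measure \(\nu\) on a half-line \((s_0,\infty)\), the Weyl integral is
\begin{equation}
W^k\nu(s)=\frac1{\Gamma(k)}\int_{(s,\infty)}(t-s)^{k-1}\,\nu(\mathrm dt).
\end{equation}
We identify a function \(h\) with the measure \(h(t)\dd t\). The beta integral gives \(W^kW^\ell=W^{k+\ell}\).

\begin{definition}[Monotonicity of real order]
A finite function on \((s_0,\infty)\) is \(k\)-monotone if it equals \(W^k\nu\) for a nonnegative measure \(\nu\).
\end{definition}

\begin{definition}[Hyperbolic monotonicity of real order]
A density \(f\) belongs to \(\HM_k\) if, for every \(u>0\), the function \(H_u\) in \eqref{eq:H} is \(k\)-monotone on \((2,\infty)\).
\end{definition}

This is the definition of \citet[Section~5]{BehmeBondesson2017} and \citet{Sjodin2018}. For smooth densities and integer \(k\) it agrees with \eqref{eq:signs} \citep[Section~2.1]{BehmeBondesson2017}. The classes decrease as \(k\) grows, their intersection is \(\HCM\), and each is invariant under \(X\mapsto1/X\).

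The next lemma recovers \(\nu\) from \(W^k\nu\) in a form that allows passage to limits.

\begin{lemma}[Inversion against test functions]
\label{lem:test}
Let \(k>0\) and \(\varphi\in C_c^\infty(0,\infty)\). There is a continuous integrable function \(\eta\), vanishing to the left of the support of \(\varphi\), such that
\begin{equation}
\label{eq:test}
\int\eta(s)\,W^k\nu(s)\dd s=\int\varphi\dd\nu
\end{equation}
whenever \(\nu\) is a signed Radon measure on a half-line \((s_0,\infty)\) containing that support and \(W^k|\nu|\) is finite on this half-line.
\end{lemma}

\begin{proof}
Write \(V^rh(t)=\Gamma(r)^{-1}\int_0^t(t-s)^{r-1}h(s)\dd s\). Choose an integer \(n>k\), and set \(\eta=V^{n-k}\varphi^{(n)}\). Then \(V^k\eta=V^n\varphi^{(n)}=\varphi\). Integrating by parts \(n\) times shows that \(\eta(s)=O(s^{-k-1})\) at infinity, so \(\eta\) is integrable.

The function \(V^k|\eta|\) is locally bounded and vanishes to the left of the support of \(\varphi\). Splitting its integral at \(t/2\) shows that it is \(O(t^{k-1})\) at infinity. It is therefore \(|\nu|\)-integrable. By Fubini's theorem, the left side of \eqref{eq:test} equals \(\int V^k\eta\dd\nu=\int\varphi\dd\nu\).
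\end{proof}

The fractional derivatives of \(g_c\) can be computed exactly. For \(s\ge0\) and \(k\in\mathbb R\), put
\begin{equation}
c[s]=\Bigl(\frac{c_n}{1+c_ns}\Bigr)_{n\ge1},
\qquad
g_{c,k}(s)=g_c(s)\,Q_k(c[s]).
\end{equation}
In particular, \(g_{c,0}=g_c\) and \(g_{c,k}(0)=Q_k(c)\).

\begin{lemma}[Fractional derivatives]
\label{lem:fractional}
For \(c\in\cC\) and \(k\in\mathbb R\), the function \(g_{c,k}\) is continuous on \([0,\infty)\) and is \(O(e^{-s/2})\). For every \(r>0\),
\begin{equation}
W^rg_{c,k}=g_{c,k-r}
\qquad\text{on }[0,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Comparing powers of \(t\) in \(\Phi_c(s+t)=\Phi_c(s)\Phi_{c[s]}(t)\) gives
\begin{equation}
g_{c,k}(s)=e^{-s}\sum_{m\ge0}\frac{(-k)_m}{m!}\Phi_c^{(m)}(s).
\end{equation}
Continuity and decay follow from \eqref{eq:type-zero} with \(\varepsilon=1/2\). Expand \(\Phi_c^{(m)}(s+t)\) in powers of \(t\), and integrate against \(t^{r-1}e^{-t}/\Gamma(r)\). This gives
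\begin{equation}
W^rg_{c,k}(s)=e^{-s}\sum_{m,i\ge0}\frac{(-k)_m}{m!}\frac{(r)_i}{i!}\Phi_c^{(m+i)}(s),
\end{equation}
where \eqref{eq:type-zero} ensures absolute convergence. By Vandermonde's identity, the coefficient of \(\Phi_c^{(n)}(s)\) in the sum is \((r-k)_n/n!\).
\end{proof}

We now extend Salazar's small-\(u\) test to real orders and to scale mixtures.

\begin{proposition}[Necessary signs]
\label{prop:necessary}
Let \(a,k>0\) and \(c\in\cC\). Let \(X\) have density \(f_{a,c}\), and let \(Y>0\) be independent of \(X\) with \(\E Y^{-a-k}<\infty\). If \(XY\in\HM_k\), then \(Q_\ell(c)\ge0\) for every real \(\ell\le k\).
\end{proposition}

\begin{proof}
For \(\ell\le0\), all terms of \(Q_\ell(c)\) are nonnegative. For \(0\le\ell\le k\), put
\begin{equation}
G_\ell(s)=\E\bigl[Y^{-a-\ell}g_{c,\ell}(s/Y)\bigr].
\end{equation}
These functions are bounded and continuous on \([0,\infty)\). The density of \(XY\) is proportional to \(x^{a-1}G_0(x)\), and \(G_0(0)>0\). Fix \(0<\ell\le k\). By scaling and Lemma~\ref{lem:fractional},
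\begin{equation}
W^\ell|G_\ell|(s)\le\E\bigl[Y^{-a}\,(W^\ell|g_{c,\ell}|)(s/Y)\bigr]<\infty,
\qquad
W^\ell G_\ell=G_0.
\end{equation}

For \(s>2u\), define \(h_u(s)=G_0(uv)G_0(u/v)\), where \(v>1\) and \(v+v^{-1}=s/u\). Since \(XY\in\HM_\ell\), the function \(h_u\) is \(\ell\)-monotone on \((2u,\infty)\). As \(u\downarrow0\), we have \(uv\to s\) and \(u/v\to0\). Thus \(h_u(s)\to G_0(0)G_0(s)\) boundedly.

Take \(0\le\varphi\in C_c^\infty(0,\infty)\), with \(\eta\) given by Lemma~\ref{lem:test} at order \(\ell\). For small \(u\), that lemma gives \(\int\eta h_u\ge0\). Dominated convergence and a second use of the lemma give
\begin{equation}
0\le\int\eta\,G_0=\int\varphi\,G_\ell.
\end{equation}
Hence \(G_\ell\ge0\) on \((0,\infty)\). By continuity, \(G_\ell(0)=Q_\ell(c)\,\E Y^{-a-\ell}\ge0\).
\end{proof}

The converse for scale mixtures needs closure under products. For integer \(k\) this is due to \citet{Bondesson1997}, whose hyperbolic substitution we use. The extension to real \(k\) was proposed by \citet[Section~5]{BehmeBondesson2017}. The convolution identity behind our proof is a form of the multiplicativity of the Abel transform; see \citet{Koornwinder1984}.

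\begin{lemma}[Products at real order]
\label{lem:products}
Let \(k>0\), and let \(X,Y\in\HM_k\) be independent, with densities \(f_1,f_2\). If \(f(x)=\int_0^\infty f_1(x/y)f_2(y)\,\mathrm dy/y\) is finite and continuous, then \(XY\in\HM_k\).
\end{lemma}

\begin{proof}
For \(\beta>0\), let \(K_\beta(\xi)=(\cosh\beta-\cosh\xi)^{k-1}\mathbf 1_{\{|\xi|<\beta\}}\). A finite function \(h\) is \(k\)-monotone on \((2,\infty)\) exactly when \(h(2\cosh\xi)\), \(\xi\ne0\), is a mixture of the \(K_\beta(\xi)\) by a nonnegative measure. We first show that \(K_\beta*K_{\beta'}\) is such a mixture almost everywhere.

Let \(U\) have density proportional to \((1-x^2)^{k-1}\) on \((-1,1)\), and put \(Z_\beta=\cosh\beta+U\sinh\beta\). If \(Z_\beta=e^\xi\), then
\begin{equation}
(1-U^2)\sinh^2\beta=2e^\xi(\cosh\beta-\cosh\xi).
\end{equation}
So \(\log Z_\beta\) has density proportional to \(e^{k\xi}K_\beta(\xi)\). Let \(P_n=C_n^{(k)}/C_n^{(k)}(1)\) be the normalized Gegenbauer polynomials. Laplace's integral and Gegenbauer's product formula \citep[Eqs.~18.10.4 and 18.17.5]{DLMF}, continued to imaginary angles, state that
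\begin{equation}
\E Z_\beta^n=P_n(\cosh\beta),
\qquad
P_n(\cosh\beta)P_n(\cosh\beta')=\E P_n(\cosh\Delta).
\end{equation}
Here \(\Delta>0\) is defined by \(\cosh\Delta=\cosh\beta\cosh\beta'+U'\sinh\beta\sinh\beta'\), with \(U'\) an independent copy of \(U\). The product of independent copies of \(Z_\beta\) and \(Z_{\beta'}\) therefore has the same moments as \(Z_\Delta\). Both are bounded, so they have the same law. Taking logarithms and cancelling \(e^{k\xi}\) proves the claim about \(K_\beta*K_{\beta'}\).

Let \(H_u,H^1_u,H^2_u\) be the hyperbolic products of \(f,f_1,f_2\). In the double integral for \(f(ue^\xi)f(ue^{-\xi})\), substitute \(y_1=re^\zeta\) and \(y_2=re^{-\zeta}\). This gives
\begin{equation}
H_u(2\cosh\xi)=2\int_0^\infty\!\!\int_{\mathbb R}
H^1_{u/r}\bigl(2\cosh(\xi-\zeta)\bigr)H^2_r(2\cosh\zeta)\dd\zeta\,\frac{\mathrm dr}r.
\end{equation}
By \eqref{eq:test}, the measures representing \(H^1_{u/r}\) and \(H^2_r\) depend measurably on \(r\). Tonelli's theorem and the claim now give \(H_u=W^k\nu\) almost everywhere on \((2,\infty)\), for some \(\nu\ge0\).

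Finally, \(W^k\nu(s)\) is the limit of the averages of \(W^k\nu\) over \((s,s+\varepsilon)\) as \(\varepsilon\downarrow0\). Indeed, for \(t>s\), the corresponding averages of the kernel tend to \((t-s)^{k-1}\) and are at most \(\max(1,1/k)(t-s)^{k-1}\). Since \(H_u\) is continuous, \(H_u=W^k\nu\) everywhere.
\end{proof}

\section{Sufficiency of the limiting signs}
\label{sec:threshold}

For real \(k\), define
\begin{equation}
\Omega_k=\{c\in\cC:\ Q_{k-i}(c)\ge0\ \text{ for }i=0,1,2,\dots\}.
\end{equation}
Since \(Q_\ell\ge1\) for \(\ell\le0\), only the finitely many conditions with \(k-i>0\) matter. The following lemma is the key step. Its induction is modelled on the deletion argument for the independence polynomial in \citet{Shearer1985} and \citet{ScottSokal2005}.

\begin{lemma}[Lowering the entries]
\label{lem:lowering}
Let \(k\in\mathbb R\), and let \(c,d\in\cC\) with \(d\le c\). Then
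\begin{equation}
\label{eq:telescope}
Q_k(d)-Q_k(c)
=k\sum_{n\ge1}(c_n-d_n)\,Q_{k-1}(d_1,\dots,d_{n-1},0,c_{n+1},c_{n+2},\dots).
\end{equation}
If \(c\in\Omega_k\), then \(d\in\Omega_k\). In particular, \(c\in\Omega_k\) implies \(kc_n\le1\) for all \(n\).
\end{lemma}

\begin{proof}
Let \(\hat y\) be obtained from \(y\in\cC\) by setting the \(n\)-th entry to zero. For \(m\ge1\), we have \(e_m(y)=e_m(\hat y)+y_ne_{m-1}(\hat y)\) and \((-k)_m=-k(1-k)_{m-1}\). Hence
\begin{equation}
Q_k(y)=Q_k(\hat y)-ky_nQ_{k-1}(\hat y).
\end{equation}
Replace the entries of \(c\) by those of \(d\), one at a time. The \(n\)-th replacement changes \(Q_k\) by the \(n\)-th term of \eqref{eq:telescope}. The intermediate sequences are bounded by \(c\) and converge coordinatewise to \(d\). Dominated convergence, first in each \(e_m\) and then in \eqref{eq:Q}, shows that their \(Q_k\)-values tend to \(Q_k(d)\). This proves \eqref{eq:telescope}.

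The second assertion is trivial for \(k\le0\), where \(\Omega_k=\cC\). Let \(k>0\), assume the assertion for \(k-1\), and let \(c\in\Omega_k\). Then \(c\in\Omega_{k-1}\), so every element of \(\cC\) below \(c\) lies in \(\Omega_{k-1}\). This includes \(d\) and all the sequences on the right of \eqref{eq:telescope}. Thus \(Q_k(d)\ge Q_k(c)\ge0\), and \(d\in\Omega_k\).

For the last assertion, keep only the \(n\)-th entry of \(c\). The resulting sequence \(d\) has \(Q_k(d)=1-kc_n\).
\end{proof}

\begin{proposition}[Exact sign criterion]
\label{prop:criterion}
For \(a,k>0\) and \(c\in\cC\), the following are equivalent:
\begin{enumerate}
\item[(i)] \(f_{a,c}\in\HM_k\);
\item[(ii)] \(Q_\ell(c)\ge0\) for every real \(\ell\le k\);
\item[(iii)] \(c\in\Omega_k\).
\end{enumerate}
When they hold, \(Q_\ell(c)>0\) for every \(\ell<k\).
\end{proposition}

\begin{proof}
Proposition~\ref{prop:necessary} with \(Y=1\) shows that (i) implies (ii). Clearly (ii) implies (iii).

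Assume (iii), and fix \(u>0\). With positive constants \(C_u,C_u'\), the hyperbolic product of \(f_{a,c}\) is
\begin{equation}
\label{eq:factorization}
H_u(w)=C_ue^{-uw}\prod_{n\ge1}(1+c_nuw+c_n^2u^2)=C_u'\,g_d(uw),
\qquad
d_n=\frac{c_n}{1+c_n^2u^2}.
\end{equation}
For \(s\ge0\) we have \(d[s]\le c\), so Lemma~\ref{lem:lowering} gives \(g_{d,k}(s)\ge0\). By Lemma~\ref{lem:fractional}, \(g_d=W^kg_{d,k}\) is \(k\)-monotone on \((0,\infty)\). Rescaling the variable shows that \(H_u\) is \(k\)-monotone, which is (i).

Under (iii), we also have \(g_{c,k}\ge0\). This continuous function is not identically zero, because \(W^kg_{c,k}=g_c\). Hence \(Q_\ell(c)=W^{k-\ell}g_{c,k}(0)>0\) for \(\ell<k\).
\end{proof}

\section{Proofs of the theorems}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:product} and~\ref{prop:criterion}, the \(\HM_k\) range is
\begin{equation}
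\{\theta\ge0:\ \theta\omega\in\Omega_k\}.
\end{equation}
This set is closed and contains \(0\). By Lemma~\ref{lem:lowering}, it is an interval \([0,\tau]\) with \(\tau\le1/(k\omega_1)=j_1^2/(4k)\).

We identify \(\tau\). Proposition~\ref{prop:criterion} gives \(Q_{k-i}(\tau\omega)>0\) for \(i\ge1\). If \(Q_k(\tau\omega)\) were also positive, the finitely many conditions defining \(\Omega_k\) would hold slightly beyond \(\tau\). Hence \(Q_k(\tau\omega)=0\), and \(\tau>0\) because \(Q_k(0)=1\).

Every element of \(\cC\) below \(\tau\omega\) lies in \(\Omega_k\), so \(Q_{k-1}\) is strictly positive there. By \eqref{eq:telescope}, \(Q_k(\theta\omega)>0\) for \(0\le\theta<\tau\). Thus \(\tau\) is the smallest positive zero of \({}_1F_1(-k;a;\cdot)\). This proves \eqref{eq:main} and the upper bound in \eqref{eq:tau-bounds}.

The lower bound is a standard Sturm comparison. Put \(k'=k+a/2\) and
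\begin{equation}
A(x)=e^{-x/2}{}_1F_1(-k;a;x),
\qquad
B(x)={}_0F_1(;a;-k'x).
\end{equation}
Then \(xA''+aA'+(k'-x/4)A=0\) and \(xB''+aB'+k'B=0\). It follows that \((x^a(A'B-AB'))'=x^aAB/4\), and so
\begin{equation}
\tau^aA'(\tau)B(\tau)=\frac14\int_0^\tau x^aA(x)B(x)\dd x.
\end{equation}
The first positive zero of \(B\) is \(j_1^2/(4k')\). If \(\tau\le j_1^2/(4k')\), the right side is positive, while \(A'(\tau)\le0\) and \(B(\tau)\ge0\). This contradiction proves the lower bound.

Finally, if \(XY\in\HM_k\), then \(\theta\omega\in\Omega_k\) by Proposition~\ref{prop:necessary}, so \(\theta\le\tau\). Conversely, let \(\theta\le\tau\) and \(Y\in\HM_k\). Since \(xp_{a,1,\theta}(x)\) is bounded and continuous, the density \(\E[Y^{-1}p_{a,1,\theta}(x/Y)]\) of \(XY\) is finite and continuous. Lemma~\ref{lem:products} gives \(XY\in\HM_k\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
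(i) Since \(c\ne0\), Lemma~\ref{lem:lowering} shows that \(c\notin\Omega_k\) for large \(k\). So the continuous function \(\ell\mapsto Q_\ell(c)\), which equals \(1\) at \(\ell=0\), is negative at some \(\ell>0\). It therefore has a smallest positive zero \(\kappa(c)\). Condition (ii) of Proposition~\ref{prop:criterion} holds for \(k\le\kappa(c)\). The last assertion of that proposition excludes \(k>\kappa(c)\).

(ii) By invariance under reciprocals, we may assume \(q>0\). Part (i) excludes \(q=1\). The argument for \(q\ne1\) below is valid for every \(c\in\cC\), including \(c=0\).

Put \(\alpha=1/q\). The density of \(X^q\) is proportional to \(x^{a\alpha-1}g_c(x^\alpha)\). Up to a positive factor depending only on \(u\), its hyperbolic product is \(H_u(w)=A_\rho(\psi(w))\), where \(\rho=u^\alpha\),
\begin{equation}
A_\rho(y)=e^{-\rho y}\prod_{n\ge1}(1+c_n\rho y+c_n^2\rho^2),
\qquad
\psi(v+v^{-1})=v^\alpha+v^{-\alpha}.
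\end{equation}
The function \(A_\rho\) is entire. By \citet[Eq.~15.4.12]{DLMF},
\begin{equation}
\psi(w)=2\,{}_2F_1\Bigl(-\alpha,\alpha;\frac12;\frac{2-w}4\Bigr).
\end{equation}
Thus \(\psi\) is holomorphic on \(\mathbb C\setminus(-\infty,-2]\), and for \(0<\phi<\pi\),
\begin{equation}
\label{eq:psi}
\psi(2\cos\phi)=2\cos\alpha\phi,
\qquad
\psi'(2\cos\phi)=\frac{\alpha\sin\alpha\phi}{\sin\phi}.
\end{equation}

\emph{Necessity.} Suppose \(X^q\in\HCM\). By Bernstein's theorem, \(H_u\) is the Laplace transform of a nonnegative measure for \(w>2\). A finite abscissa of convergence of such a transform is a singular point \citep[Chapter~II, Theorem~5b]{Widder1941}. The representation therefore holds for all \(w>-2\). Since \(H_u\) is not constant, \(H_u'<0\) on \((-2,\infty)\).

If \(\alpha>1\), this contradicts \eqref{eq:psi} at \(\phi=\pi/\alpha\). Hence \(\alpha<1\). Then \(\psi'(2\cos\phi)>0\) and \(A_\rho(2\cos\alpha\phi)>0\), so \(A_\rho'/A_\rho\) is negative at \(2\cos\alpha\phi\). That is,
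\begin{equation}
\sum_{n\ge1}\frac{c_n}{1+2c_n\rho\cos\alpha\phi+c_n^2\rho^2}<1.
\end{equation}
Letting \(\phi\uparrow\pi\) and using Fatou's lemma gives \eqref{eq:R}.

\emph{Sufficiency.} Suppose \(\alpha<1\) and \eqref{eq:R} holds. We exhibit the Stieltjes form of the logarithmic derivative that underlies the HCM theory of \citet[Chapter~5]{Bondesson1992}. For \(\delta\ge0\), the function \(z^{\alpha-1}/(1+\delta z^\alpha)\) is holomorphic and \(O(|z|^{\alpha-1})\) on \(\mathbb C\setminus(-\infty,0]\). Cauchy's formula on a keyhole contour gives, for \(x>0\),
\begin{equation}
\frac{x^{\alpha-1}}{1+\delta x^\alpha}
=\frac{\sin\pi\alpha}\pi\int_0^\infty
\frac{t^{\alpha-1}}{1+2\delta t^\alpha\cos\pi\alpha+\delta^2t^{2\alpha}}\,\frac{\mathrm dt}{x+t}.
\end{equation}
Using this with \(\delta=0\) and with each \(\delta=c_n\), we obtain
\begin{equation}
-\frac{\mathrm d}{\mathrm dx}\log g_c(x^\alpha)=\int_0^\infty\frac{m(t)}{x+t}\dd t,
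\qquad
m(t)=\frac{\alpha\sin\pi\alpha}\pi\,t^{\alpha-1}\bigl(1-R_c(t^\alpha)\bigr).
\end{equation}
By \eqref{eq:R}, \(m\ge0\). Integration from \(0\) gives \(-\log g_c(x^\alpha)=\int_0^\infty\log(1+x/t)\,m(t)\dd t\). Since \((1+uv/t)(1+u/(vt))=1+uw/t+u^2/t^2\), it follows that
\begin{equation}
-\frac{H_u'(w)}{H_u(w)}=\int_0^\infty\frac{m(t)}{w+t/u+u/t}\dd t.
\end{equation}
The right side is completely monotone in \(w\). By Leibniz's rule and induction, so is \(H_u\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
Again we may assume \(q>0\). The case \(q=1\) follows from Theorem~\ref{thm:main}, because \(\tau_k(a)\to0\) as \(k\to\infty\). For \(q\ne1\), apply the preceding argument to \(c=\theta\omega\). It excludes \(q<1\). For \(q>1\), we have \(R_{\theta\omega}(\rho)=\theta R_\omega(\theta\rho)\), and the series in \eqref{eq:sigma} is \(R_\omega(r/4)\). Thus \eqref{eq:R} says that \(\theta\le\sigma_q(a)\).

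It remains to estimate \(\sup R_\omega\). We have \(R_\omega(0+)=\sum_n\omega_n=1/a\), and the \(n\)-th denominator in \(R_\omega(\rho)\) is
\begin{equation}
\bigl(\omega_n\rho+\cos(\pi/q)\bigr)^2+\sin^2(\pi/q).
\end{equation}
If \(q\ge2\), this is at least \(1\), so \(\sigma_q(a)=a\). If \(1<q<2\), every denominator is less than \(1\) for small \(\rho>0\), so \(\sigma_q(a)<a\). Every denominator is also at least \(\sin^2(\pi/q)\), and the first one takes this value at \(\rho=-\cos(\pi/q)/\omega_1\). This gives \eqref{eq:sigma-bounds}.
\end{proof}

\begin{remark}[Exact form of the small-\(u\) expansion]
For the density \(f_{a,c}\) and an integer \(k\ge1\), Lemma~\ref{lem:fractional} and \eqref{eq:factorization} give
\begin{equation}
(-1)^k\frac{H_u^{(k)}(w)}{H_u(w)}
=u^k\,Q_k\biggl(\Bigl(\frac{c_n}{1+c_nuw+c_n^2u^2}\Bigr)_{n\ge1}\biggr).
\end{equation}
When \(c=\theta\omega\), the leading term as \(u\downarrow0\) is the Bell-polynomial term of \citet{Salazar2026}. Proposition~\ref{prop:criterion} shows that his first \(k\) Laguerre inequalities, taken together, characterize the \(\HM_k\) range.
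\end{remark}

\begin{remark}[The power regular subclass]
\label{rem:regular}
\citet{BondessonSimon2018} characterize, for integer \(k\ge2\), the functions \(f\) such that \(f^r\) is \(\HM_k\) for all \(r>0\). Letting \(r\downarrow0\) shows that \(\log H_u\) is then convex. By \eqref{eq:factorization}, \(\log H_u\) is strictly concave for \(f_{a,c}\) whenever \(c\ne0\). So the densities \(p_{a,b,\theta}\) with \(0<\theta\le\tau_k(a)\) are explicit members of \(\HM_k\) outside that subclass.
\end{remark}

\section{Final remarks}

Theorem~\ref{thm:main} assigns to each density \(p_{a,b,\theta}\) with \(\theta>0\) an exact finite order of hyperbolic monotonicity. Combined with \citet[Theorem~1]{Sjodin2018}, it also has a positive consequence: if \(\theta\le\tau_k(a)\) and \(Y\) is an independent gamma variable of shape \(k\), then \(XY\) and \(Y/X\) are GGCs. In particular, the moment assumption in Corollary~\ref{cor:ggc}(i) cannot be dropped. For powers with \(1<q<2\), Theorem~\ref{thm:powers} settles the HCM range. We have not determined the GGC range of these powers, or their \(\HM_k\) ranges at finite orders \(k>1\).

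\end{document}
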